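# EXACT PARAMETRIC OPTIMALITY CRITERIA IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued convex function on $\mathbb R^n$ is minimized under finitely many real-valued convex constraints, with no differentiability and no constraint qualification. Ben-Tal and Charnes characterized optimality by a one-parameter multiplier equation, for differentiable functions with closed cones of directions of constancy. Their equation is solvable exactly when these cones are polyhedral, and in general only in the limit. We extend the limiting criterion to all the programs above, and the exact criterion to all constraints whose cones of feasible directions have countably many faces. No larger class of constraints admits an exact rule in which each constraint contributes its own monotone family of cones. For the remaining programs we obtain an exact criterion with auxiliary homogeneous equations. Their number is a sum of indices of the single constraints, and examples show that it cannot in general be lowered.

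## 1. INTRODUCTION

The subject of this paper is the problem (P) of minimizing $f^0(x)$ under the constraints $f^k(x)\le 0$, $k=1,\dots,p$. All the functions are convex and real-valued on $\mathbb R^n$.

Building on [3], Ben-Tal and Charnes [4, Theorem 2] proved the following for differentiable functions. Let $x^*$ be feasible, and suppose that the cones $D_k$ of directions of constancy of the binding constraints are polyhedral. Then $x^*$ is optimal precisely when

$$\nabla f^0(x^*)+\sum_k y_k\nabla f^k(x^*)=\theta\sum_k y_kw^k,\qquad y_k\ge0,\quad w^k\in D_k^+,\quad \|w^k\|_\infty\le1,$$

is solvable for all small $\theta>0$. If the cones are merely closed, solvability must be replaced by solvability in the limit. If they are not closed, the criterion can fail altogether [4, Example 2]. The merit of the criterion is that it has one equation, to which every constraint contributes a term computed from that constraint alone.

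Later criteria give up some of these features. Those of [1] and [17] use the set of constraints that vanish on the whole feasible set, together with the polar of an intersection of cones. Primal, dual and saddle-point criteria for nondifferentiable functions were given in [2]. The sequential multiplier rules of [7] and [16] hold for all convex programs, but involve limits. Facial reduction [5] avoids limits by means of a chain of auxiliary equations; see [12], [9], [14] and [6]. Lourenço, Muramatsu and Tsuchiya [10] bounded the length of that chain by counting only nonpolyhedral faces. Even so, it can be long for quadratic constraints (Example 3).

Here we determine how far the one-equation criterion extends, and what is needed beyond that point. Let $T_k$ be the cone of feasible directions of the $k$-th constraint.

After a primal characterization (Theorem 1), we let the cones in the equation above vary with $\theta$. The limiting criterion then holds for every program (P), and the exact one holds whenever each $T_k$ has countably many faces (Theorem 2). This covers the counterexample of [4]. Conversely, a class of constraints containing the affine ones has an exact one-equation rule only if all its cones have countably many faces (Theorem 4).

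For every program (P) we give an exact parametric criterion with $\sum_k\ell(T_k)$ auxiliary equations (Theorem 3). The index $\ell(T_k)$ never exceeds the count of nonpolyhedral faces used in [10], and it vanishes precisely for cones with countably many faces. For constraints in separate variables, coupled by suitable linear equations, every cone with uncountably many faces costs at least one auxiliary equation (Theorem 5). The bound of Theorem 3 is attained for all values of the indices (Corollary 5.1).

Theorem 1(a) and the limiting part of Theorem 2 are direct adaptations of [4]. The lexicographic conditions in Theorem 3 are those of the facial reduction cone of Liu and Pataki [9], and the first step of its proof is the reduction of [5]. Lemma 3 is a two-cone version of the characterizations of polyhedral cones by Mirkil [11] and Klee [8]. The chains of constraints in Examples 3 and 4 are of a familiar type; see [15].

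## 2. PRIMAL CHARACTERIZATION THEOREM

Fix a feasible point $x^*$ of

$$\text{(P)}\qquad \text{Min } f^0(x)\quad\text{s.t.}\quad f^k(x)\le0,\quad k\in P=\{1,\dots,p\},$$

and let $P^*=\{k\in P: f^k(x^*)=0\}$. Write $\partial_k$ for the subdifferential of $f^k$ at $x^*$, a nonempty compact convex set. The directional derivative at $x^*$ is

$$\varphi_k(d)=\max\{d^tg: g\in\partial_k\}.$$

All cones contain $0$. The set of finite nonnegative combinations of elements of $Z$ is $\operatorname{cone}Z$, and $Z^+=\{s: d^ts\ge0\text{ for all }d\in Z\}$. A *face* of a convex cone $S$ is a convex subcone $F$ such that $u,v\in S$ and $u+v\in F$ imply $u,v\in F$. Every face satisfies $F=S\cap\operatorname{span}F$. "Countable" includes "finite".

For $k\in P^*$ put

$$T_k=\{d: f^k(x^*+\alpha d)\le0\text{ for some }\alpha>0\},$$

$$D_k=\{d: f^k\text{ is constant on }[x^*,x^*+\alpha d]\text{ for some }\alpha>0\},$$

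and let $T=\bigcap_{k\in P^*}T_k$. Each $T_k$ is a convex cone, possibly not closed. By convexity,

$$T_k=\{d:\varphi_k(d)<0\}\cup D_k,\qquad \varphi_k=0\text{ on }D_k,\tag{1}$$

$$x^*\text{ is optimal}\iff\varphi_0\ge0\text{ on }T.\tag{2}$$

Strict separation of the compact set $\partial_0$ from $S^+$ shows that, for any convex cone $S$,

$$\varphi_0\ge0\text{ on }S\iff\partial_0\cap S^+\neq\emptyset.\tag{3}$$

A family of closed convex cones $R_k(\theta)$, $0<\theta\le1$, is called *admissible* if it grows (weakly) as $\theta$ decreases and

$$D_k\subset\bigcup_\theta R_k(\theta)\subset T_k .$$

If $D_k$ is a closed convex cone, the constant family $R_k(\theta)=D_k$ is admissible. This is the choice made in [4].

**Lemma 1.**

(i) *A convex cone has countably many faces if, and only if, it equals $\operatorname{cone}Z$ for a countable set $Z$.*

(ii) *Every binding constraint has an admissible family.*

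(iii) *It has an admissible family of polyhedral cones if, and only if, $T_k$ has countably many faces. For differentiable $f^k$ this holds if, and only if, $D_k$ has countably many faces.*

**Proof.** (i) A face $F$ of $\operatorname{cone}Z$ is generated by $Z\cap F$. Hence its span, which determines it, is spanned by a finite subset of $Z$. There are countably many such subsets when $Z$ is countable. Conversely, a convex set is the union of the relative interiors of its faces [13, Theorem 18.2]. Each relative interior is the convex hull of a countable dense subset of itself.

(ii) Let $L=T_k\cap(-T_k)$, so that $T_k=L+(T_k\cap L^\perp)$. The compact sets

$$B(\theta)=\{d\in L^\perp:\|d\|=1,\ f^k(x^*+\theta d)\le0\}$$

grow as $\theta$ decreases, and together they generate $T_k\cap L^\perp$. This cone contains no line, so $0\notin\operatorname{conv}B(\theta)$. Therefore $\operatorname{cone}B(\theta)$ is closed, and $R_k(\theta)=L+\operatorname{cone}B(\theta)$ is admissible.

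(iii) If $T_k=\operatorname{cone}\{z_1,z_2,\dots\}$, take $R_k(\theta)=\operatorname{cone}\{z_j:j\le1/\theta\}$. Conversely, given a polyhedral admissible family, take generators of the cones $R_k(1/j)$ and a countable dense subset of the open set $\{\varphi_k<0\}$. By (1) these generate $T_k$.

Now let $f^k$ be differentiable. If its gradient at $x^*$ vanishes, then $T_k=D_k$. Otherwise $D_k$ is a face of $T_k$, and by (1) any face not contained in $D_k$ contains an interior point of $T_k$, so it equals $T_k$. □

Given admissible families, define

$$\rho_k(d,\theta)=\min\{\|d-\delta\|_1:\delta\in R_k(\theta)\},\qquad W_k(\theta)=\{w\in R_k(\theta)^+:\|w\|_\infty\le1\}.$$

The duality formula for the distance to a cone gives

$$\rho_k(d,\theta)=\max\{-d^tw: w\in W_k(\theta)\}.\tag{4}$$

The primal program is

$$(G,\theta)\qquad\text{Min }\varphi_0(d)\quad\text{s.t.}\quad\varphi_k(d)+\theta\rho_k(d,\theta)\le0,\quad k\in P^*.$$

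Let $K_k(\theta)$ be the closed convex cone defined by its $k$-th constraint.

**Theorem 1.** *Let admissible families be given for all $k\in P^*$.*

(a) *The point $x^*$ is optimal if, and only if, $(G,\theta)$ has value zero for every $\theta\in(0,1]$.*

(b) *If $R_k(\theta)$ is polyhedral, there is a finite set $\Gamma\subset\partial_k$ such that the polyhedral cone*

$$\tilde K_k(\theta)=\{d: d^tg+\theta\rho_k(d,\theta)\le0\text{ for all }g\in\Gamma\}$$

*satisfies $K_k(\theta)\subset\tilde K_k(\theta)\subset T_k$.*

**Proof.** (a) If $d\in K_k(\theta)$, then either $\varphi_k(d)<0$ or $d\in R_k(\theta)$. In both cases $d\in T_k$.

Conversely, let $d\in T_k$. If $\varphi_k(d)<0$, then $d\in K_k(\theta)$ for small $\theta$, since $\rho_k(d,\theta)\le\|d\|_1$. If $d\in D_k$, then $\varphi_k(d)=\rho_k(d,\theta)=0$ for small $\theta$.

The cones $K_k(\theta)$ grow as $\theta$ decreases. Hence $T=\bigcup_\theta\bigcap_kK_k(\theta)$, and (2) applies.

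(b) Let $z_1,\dots,z_m$ generate $R_k(\theta)$. By (1), $z_i^tg\le0$ for all $i$ and all $g\in\partial_k$. Choose $\varepsilon>0$ with $\varepsilon\|g\|_\infty\le\theta/4$ on $\partial_k$. We claim that each $g'\in\partial_k$ has a neighbourhood in $\partial_k$ whose points $g$ satisfy

$$g'-(1+\varepsilon)g\in\tfrac{\theta}{2}W_k(\theta).\tag{5}$$

The norm bound is clear. It remains to check that $z_i^t(g'-(1+\varepsilon)g)\ge0$. If $z_i^tg'=0$, this holds for all $g\in\partial_k$. If $z_i^tg'<0$, it holds strictly at $g=g'$, and hence nearby.

By compactness there is a finite $\Gamma\subset\partial_k$ such that every $g\in\partial_k$ satisfies (5) with some $g'\in\Gamma$. Let $d\in\tilde K_k(\theta)$, and take $g\in\partial_k$ with $d^tg=\varphi_k(d)$. By (4) and (5),

$$0\ge d^tg'+\theta\rho_k(d,\theta)\ge(1+\varepsilon)\varphi_k(d)+\tfrac\theta2\rho_k(d,\theta).$$

So $\varphi_k(d)<0$ or $d\in R_k(\theta)$, and $d\in T_k$. The other inclusion is obvious. □

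Thus, when the $T_k$ have countably many faces, the constraints of $(G,\theta)$ may be replaced by finitely many linear inequalities, even if the subdifferentials are not polytopes.

## 3. DUAL CHARACTERIZATIONS

The system dual to $(G,\theta)$ is

$$(DG,\theta)\qquad\begin{cases}g^0+\sum_{k\in P^*}y_kg^k=\theta\sum_{k\in P^*}y_kw^k,\\[2pt] g^0\in\partial_0,\quad g^k\in\partial_k,\quad w^k\in W_k(\theta),\quad y_k\ge0.\end{cases}$$

Introduce the convex cones

$$M_k(\theta)=\{y(\theta w-g): y\ge0,\ w\in W_k(\theta),\ g\in\partial_k\}.$$

The system is consistent when $\partial_0$ meets $\sum_kM_k(\theta)$. It is called *subconsistent* when $\partial_0$ meets the closure of this sum. The cones $M_k(\theta)$ shrink as $\theta$ decreases, so "for every $\theta$" and "for all small $\theta$" mean the same below.

**Theorem 2.** *For any admissible families, $x^*$ is optimal if, and only if, $(DG,\theta)$ is subconsistent for every $\theta\in(0,1]$.*

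*If each $T_k$, $k\in P^*$, has countably many faces, the families can be chosen polyhedral. For any such choice, $x^*$ is optimal if, and only if, $(DG,\theta)$ is consistent for every $\theta\in(0,1]$.*

**Proof.** By (4), $M_k(\theta)^+=K_k(\theta)$. Hence $(\bigcap_kK_k(\theta))^+$ is the closure of $\sum_kM_k(\theta)$. The first assertion now follows from Theorem 1(a) and (3).

Polyhedral families exist by Lemma 1(iii), and it remains to prove that optimality implies consistency for them. By (2) and (3) there is $g^0\in\partial_0\cap T^+$. By Theorem 1(b), $g^0$ is nonnegative on $\bigcap_k\tilde K_k(\theta)$. By (4), $\tilde K_k(\theta)$ is defined by the finitely many inequalities $d^t(\theta w-g)\ge0$, where $g\in\Gamma$ and $w$ is a vertex of $W_k(\theta)$. Farkas' lemma gives $g^0\in\sum_kM_k(\theta)$. □

For differentiable functions and $R_k(\theta)=D_k$, this is Theorem 2 of [4]. The exact criterion now also holds for every program in two variables, because a planar convex cone has at most four faces. In the following case the cones need not depend on $\theta$.

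**Corollary 2.1.** *If each $D_k$ is a finite union of polyhedral cones, the exact criterion holds with $R_k(\theta)=\operatorname{cone}D_k$.*

**Proof.** This cone is polyhedral and lies between $D_k$ and $T_k$. □

The corollary applies to the *faithfully convex* functions $h(Ax+b)+a^tx+\beta$, where $h$ is strictly convex and not necessarily differentiable. For these $D_k$ is a subspace. The next two examples lie outside its scope.

**Example 1.** The counterexample of [4] is

$$\text{Min }x_1\quad\text{s.t.}\quad e^{2-x_1-x_2}-1\le0,\qquad\big(\max\{0,\,x_1^2+x_2^2-2\}\big)^2\le0,$$

with $x^*=(1,1)^t$. Here $D_1=\{d:d_1+d_2=0\}$, while $D_2=\{d:d_1+d_2<0\}\cup\{0\}$ is not closed. Take

$$R_1(\theta)=D_1,\qquad R_2(\theta)=\operatorname{cone}\{(-1,1-\theta)^t,\ (1-\theta,-1)^t\}.$$

Then $(DG,\theta)$ is solved by $y_1=\theta^{-1}$, $y_2=\theta^{-2}$, $w^1=0$, $w^2=(\theta-1,-1)^t$.

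**Example 2.** Let $S$ be the closed cone generated by $(1,0,0)^t$ and the vectors $(1,j^{-1},j^{-2})^t$, $j=1,2,\dots$. The origin solves

$$\text{Min }-x_2\quad\text{s.t.}\quad\operatorname{dist}(x,S)^2\le0,\qquad x_3\le0.$$

The system of [4] requires $(0,-1,\lambda)^t\in S^+$ for some $\lambda$, which is impossible. Let $R_1(\theta)$ be generated by $(1,0,0)^t$ and the vectors with $j\le1/\theta$. Then $(0,-1,1/\theta)^t\in R_1(\theta)^+$, and $(DG,\theta)$ is consistent.

We turn to cones with arbitrarily many faces. A *frame* of a convex cone $S$ is a sequence of compact, possibly empty, sets $G_1,G_2,\dots$ whose union generates $S$. We write

$$G(\theta)=\bigcup_{j\le1/\theta}G_j .$$

Relative to a frame we use three notions.

- A face $F$ is *flat* if each set $F\cap G_j$ lies in a polyhedral subcone of $F$.
- A step $F\supsetneq F'$ between two faces is *free* if $F$ is flat, or if $F'\cap G_j$ is relatively open in $F\cap G_j$ for every $j$.
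- The *defect* of the frame is the largest number of steps that are not free in a chain of faces $S=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_m$.

The *index* $\ell(S)$ is the least defect of a frame of $S$. Each $T_k$ has a frame, for instance the single set $\{d:\|d\|\le1,\ f^k(x^*+d)\le0\}$.

**Lemma 2.**

(i) *If $T_k$ has countably many faces, then $\ell(T_k)=0$.*

(ii) *$\ell(T_k)$ is at most the largest number of nonpolyhedral members in a chain of faces of $T_k$.*

(iii) *If $f^k$ depends on only $\nu$ variables, then $\ell(T_k)\le\max\{0,\nu-2\}$.*

(iv) *If $T_k$ is a product of a subspace and $q$ second-order cones, then $\ell(T_k)\le q$.*

**Proof.** (i) By Lemma 1(i) there is a frame of singletons. For it, every face is flat.

(ii) A polyhedral face is flat for every frame.

(iii) The faces of $T_k$ have the form $F\times\mathbb R^{n-\nu}$. Use the frame formed by a finite set generating $\{0\}\times\mathbb R^{n-\nu}$ and by the sets

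$$\{d\in\mathbb R^\nu\times\{0\}:\|d\|=1/j,\ f^k(x^*+d)\le0\},\qquad j=1,2,\dots.$$

If $\dim F\le2$, a compact subset of $F$ on a circle about the origin is covered by finitely many closed sectors or rays contained in $F$. So such faces are flat. A chain has at most $\max\{0,\nu-2\}$ other faces.

(iv) Use a finite set generating the subspace and, for each second-order cone, the set of its extreme unit vectors. A face meets one of the latter sets in the whole set, in a single point, or not at all. A step can fail to be free only if it cuts one of these sets down from the whole to a point. In a chain this happens at most $q$ times. □

A list of vectors $(s^1,\dots,s^{r+1})$ is *lexicographically nonnegative on* $Z$ if, for each $d\in Z$, the numbers $d^ts^1,\dots,d^ts^{r+1}$ all vanish or the first nonzero one is positive. This property passes from $Z$ to $\operatorname{cone}Z$ and is preserved under addition of lists. If $Z$ is a subspace, it forces every $s^i$ into $Z^\perp$.

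Given a frame for each $T_k$, with the associated sets $G_k(\theta)$, the *dual system of order* $r$ is

$$(DG_r,\theta)\qquad\begin{cases}\sum_{k\in P^*}s_k^i=0,\quad i=1,\dots,r,\\[2pt] \sum_{k\in P^*}s_k^{r+1}\in\partial_0,\\[2pt] (s_k^1,\dots,s_k^{r+1})\text{ is lexicographically nonnegative on }G_k(\theta),\quad k\in P^*.\end{cases}$$

For $r=0$ it says that $\partial_0$ meets $\sum_kG_k(\theta)^+$.

**Theorem 3.** *Let (P) have real-valued convex functions and let $x^*$ be feasible. Choose a frame for each $T_k$, $k\in P^*$, and let $r$ be at least the sum of their defects. Then $x^*$ is optimal if, and only if, $(DG_r,\theta)$ is consistent for every $\theta\in(0,1]$. In particular, frames of least defect give an exact criterion of order*

$$r=\sum_{k\in P^*}\ell(T_k).$$

**Proof.** *If.* Let $d\in T$. For small $\theta$ we have $d\in\operatorname{cone}G_k(\theta)$ for all $k$. Adding the lists of a solution shows that $(0,\dots,0,g)$ is lexicographically nonnegative at $d$, for some $g\in\partial_0$. Thus $\varphi_0(d)\ge d^tg\ge0$, and (2) applies.

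*Only if.* By (2) and (3) there is $g\in\partial_0\cap T^+$.

*Step 1: reduction.* Put $F_k^0=T_k$. Suppose that faces $F_k^{i-1}$ with intersection $T$ have been constructed, and that their relative interiors have no common point. Then the relative interior of $\prod_kF_k^{i-1}$ misses the diagonal subspace. Hence some hyperplane contains the diagonal and has this relative interior strictly on one side [13, Theorem 11.2]. This gives vectors

$$u_k^i\in(F_k^{i-1})^+,\qquad\sum_ku_k^i=0,$$

not all of which vanish on the corresponding faces. Put $F_k^i=\{d\in F_k^{i-1}:d^tu_k^i=0\}$. These are faces of the $T_k$, their intersection is still $T$, and the sum of their dimensions has dropped.

After $m\ge0$ steps the relative interiors have a common point. The polar of the intersection is then the sum of the polars [13, Corollary 16.4.2]. Hence

$$g=\sum_ku_k^{m+1},\qquad u_k^{m+1}\in(F_k^m)^+.$$

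*Step 2: layers.* Fix $\theta$. If none of $F_k^0,\dots,F_k^m$ is flat, put $Z_k=G_k(\theta)$. Otherwise let $F$ be the first flat one. Form $Z_k$ from $G_k(\theta)$ by replacing $G_k(\theta)\cap F$ with a finite subset of $F$ whose cone contains it. In either case $Z_k$ is a bounded subset of $T_k$, and $G_k(\theta)\subset\operatorname{cone}Z_k$.

Partition $Z_k$ into the layers

$$\Lambda_k^i=Z_k\cap(F_k^{i-1}\setminus F_k^i)\quad(1\le i\le m),\qquad\Lambda_k^{m+1}=Z_k\cap F_k^m.$$

The vectors $u_k^h$ with $h<i$ vanish on $\Lambda_k^i$. The vector $u_k^i$ is positive there if $i\le m$, and nonnegative if $i=m+1$.

Call an index $i\le m$ *regular* if $\Lambda_k^i$ is compact for every $k$. We claim that at most $r$ indices are irregular. Indeed, $\Lambda_k^i$ is empty if $F_k^i=F_k^{i-1}$, and it is finite if one of $F_k^0,\dots,F_k^{i-1}$ is flat. In the remaining case,

$$\Lambda_k^i=\bigcup_{j\le1/\theta}\big[(F_k^{i-1}\cap G_{k,j})\setminus F_k^i\big],$$

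where the $G_{k,j}$ are the members of the frame of $T_k$. The sets $F_k^{i-1}\cap G_{k,j}=\operatorname{span}F_k^{i-1}\cap G_{k,j}$ are compact. So $\Lambda_k^i$ is compact if the step $F_k^{i-1}\supsetneq F_k^i$ is free. Each irregular index therefore produces a step that is not free in the chain of some $T_k$, and the claim follows.

*Step 3: merging.* Cut $1,\dots,m+1$ into consecutive blocks, which end at the irregular indices and at $m+1$. There are at most $r+1$ blocks. For a block $\{a,\dots,b\}$ and $\varepsilon>0$, define

$$s_k=\sum_{h=a}^b\varepsilon^{h-b}u_k^h .$$

The sum of these vectors over $k$ is $g$ for the last block and $0$ for the others.

Let $d\in\Lambda_k^i$, with $i$ in the block $\{a,\dots,b\}$. The vectors of the earlier blocks vanish at $d$, and the vector of this block gives

$$d^ts_k=\varepsilon^{i-b}\Big(d^tu_k^i+\sum_{i<h\le b}\varepsilon^{h-i}\,d^tu_k^h\Big).$$

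If $i=b\le m$, this is positive. If $i=m+1$, it is nonnegative and the block is the last one. If $i<b$, then $i$ is regular, so $d^tu_k^i$ is bounded below on $\Lambda_k^i$ by a positive constant. The other terms are $O(\varepsilon)$ uniformly on $Z_k$.

Hence, for small $\varepsilon$, each merged list is lexicographically nonnegative on $Z_k$, and so on $G_k(\theta)$. Adding zero vectors at the front, if necessary, gives a solution of $(DG_r,\theta)$. □

**Corollary 3.1.** *Suppose that $q$ of the binding constraints have the form $\|Ax+b\|\le a^tx+\beta$, and that the cones $T_k$ of all the others have countably many faces. Then there is an exact criterion of order $q$.*

**Proof.** For a constraint of this form, $T_k$ is the inverse image, under a linear map, of a cone of feasible directions of a second-order cone. The proper faces of the latter are polyhedral, and the faces of $T_k$ are inverse images of its faces. So $\ell(T_k)\le1$ by Lemma 2(ii). Now apply Lemma 2(i) and Theorem 3. □

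If each frame consists of a single set, $(DG_r,\theta)$ does not depend on $\theta$ and is the usual facial reduction certificate. The parameter can shorten this certificate by any amount.

**Example 3.** Let $n\ge2$, and consider at $x^*=0$ the program

$$\text{Min }-x_n\quad\text{s.t.}\quad x_1^2\le0,\qquad x_k^2-x_{k-1}\le0\quad(k=2,\dots,n).$$

Each $T_k$ has at most two faces, so order $0$ suffices. With $R_k(\theta)=D_k$, the system $(DG,\theta)$ is solved by $y_k=\theta^{k-n-1}$ and $w^k=-e_k$, where the $e_k$ are the unit vectors.

Suppose instead that the lists must be lexicographically nonnegative on the whole cones $T_k$. Then $s_1^i\in\mathbb Re_1$, and $s_k^i\in\operatorname{span}\{e_{k-1},e_k\}$ for $k\ge2$. For $k\ge2$ the first nonzero vector $s_k^{m_k}$ must be a positive multiple of $e_{k-1}$. The last equation gives $m_n\le r$. For $k\ge3$, cancelling $e_{k-1}$ in equation $m_k$ requires $m_{k-1}<m_k$. Hence $r\ge n-1$.

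## 4. CONVERSE THEOREMS

The results of this section rest on the following lemma.

**Lemma 3.** *Let $S$ be a convex cone in a finite-dimensional Euclidean space.*

(i) *If a closed convex cone $K$ satisfies*

$$(S\cap H)^+\subset K^++H^\perp\quad\text{for every subspace }H,\tag{6}$$

*then $K\subset R\subset S$ for some polyhedral cone $R$.*

(ii) *Let $S$ have uncountably many faces, and let $K_1\subset K_2\subset\cdots$ be convex cones whose union contains $S$. Then there are a subspace $H$ and a vector $c\in(S\cap H)^+$ such that $c\notin K_j^++H^\perp$ for all large $j$.*

**Proof.** (i) First we show that $K\subset S$. If $d\in K\setminus S$, then $-d\in(S\cap\mathbb Rd)^+$. By (6), $-d=s+h$ with $d^ts\ge0$ and $d^th=0$, which is absurd.

We now use induction on the dimension, the case of dimension zero being trivial. Fix a unit vector $d\in K$, and let $\Pi$ be the orthogonal projection onto $V=d^\perp$.

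The cones $\Pi S$ and $\operatorname{cl}\Pi K$ satisfy (6) in $V$. To see this, let $H'\subset V$ be a subspace, and let $c\in V$ be nonnegative on $\Pi S\cap H'$. Then $c$ is nonnegative on $S\cap H$, where $H=H'+\mathbb Rd$. So $c=s+h$ with $s\in K^+$ and $h\in H^\perp$. Both $h$ and $s=c-h$ lie in $V$. Hence $s$ is nonnegative on $\operatorname{cl}\Pi K$, and $h\perp H'$, as required.

By induction there are $v_1,\dots,v_m\in S$ with $\Pi K\subset\operatorname{cone}\{\Pi v_1,\dots,\Pi v_m\}$. For $z\in K$, write $\Pi z=\sum_i\lambda_i\Pi v_i$ with $\lambda_i\ge0$, using only linearly independent vectors $\Pi v_i$. Then $\lambda_i\le C\|\Pi z\|$ for a constant $C$, and

$$z=\sum_i\lambda_iv_i+\mu d,\qquad\mu=d^tz-\sum_i\lambda_id^tv_i .$$

As $z\to d$ we have $\mu\to1$. So a neighbourhood of $d$ in $K$ lies in $\operatorname{cone}\{d,v_1,\dots,v_m\}\subset S$. Finitely many such neighbourhoods cover the unit vectors of $K$, and we take for $R$ the sum of the corresponding cones. If $K=\{0\}$, take $R=\{0\}$.

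(ii) If every $\operatorname{cl}K_j$ satisfied (6), then by (i) $S$ would be a countable union of polyhedral cones. This contradicts Lemma 1(i). So (6) fails for some $j$, $H$ and $c$. Since $K_j^+$ decreases, the same $H$ and $c$ serve for all larger $j$. □

Let $\mathcal F$ be a class of real-valued convex functions that vanish at $x^*$, and write $T_f$ for the cone of feasible directions of $f\le0$ at $x^*$. A *rule* on $\mathcal F$ assigns to each $f\in\mathcal F$ a family of cones $M_f(\theta)$, $0<\theta\le1$, which shrinks as $\theta$ decreases. These cones need not be convex or closed. The rule is *exact* if, for every vector $c$ and every finite list $f^1,\dots,f^p$ in $\mathcal F$,

$$x^*\text{ minimizes }c^tx\text{ s.t. }f^1,\dots,f^p\le0\iff c\in\sum_kM_{f^k}(\theta)\text{ for every }\theta .$$

The Kuhn–Tucker conditions, the system of [4] and the system $(DG,\theta)$ all come from rules in this sense.

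**Theorem 4.** *Let $\mathcal F$ contain the affine functions that vanish at $x^*$. There is an exact rule on $\mathcal F$ if, and only if, $T_f$ has countably many faces for every $f\in\mathcal F$.*

**Proof.** *If.* Use the cones $M_k(\theta)$ of Theorem 2, with polyhedral admissible families.

*Only if.* For a subspace $H$, express $x-x^*\in H$ by finitely many affine constraints, and let $N_H(\theta)$ be the sum of their cones. Every $c\in H^\perp$ is minimized on $x^*+H$ at $x^*$. Hence $H^\perp\subset N_H(\theta)$ for all $\theta$.

Let $f\in\mathcal F$ and $0\ne d\in T_f$. The point $x^*$ does not minimize $-d^tx$ subject to $f\le0$ and $x-x^*\in\mathbb Rd$. So $-d\notin M_f(\theta)+d^\perp$ for some $\theta$. Since $M_f(\theta)$ is a cone, none of its elements can have $d^ts<0$. Thus

$$T_f\subset\bigcup_\theta M_f(\theta)^+.\tag{7}$$

If $f$ is affine, $T_f$ is finitely generated, and (7) gives $M_f(\theta)\subset T_f^+$ for small $\theta$. Therefore $N_H(\theta)=H^\perp$ for all sufficiently small $\theta$, depending on $H$.

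Suppose now that some $T_f$ has uncountably many faces. By (7), Lemma 3(ii) applies with $K_j=M_f(1/j)^+$, and yields $H$ and $c$. The point $x^*$ minimizes $c^tx$ subject to $f\le0$ and $x-x^*\in H$. Exactness gives, for large $j$,

$$c\in M_f(1/j)+N_H(1/j)\subset K_j^++H^\perp,$$

a contradiction. □

**Corollary 4.1.** *$\ell(T_k)=0$ if, and only if, $T_k$ has countably many faces.*

**Proof.** Suppose $\ell(T_k)=0$. By Theorem 3, frames of defect zero give an exact rule $M_f(\theta)=G(\theta)^+$ on the class formed by $f^k$ and the affine functions vanishing at $x^*$. Now apply Theorem 4. The converse is Lemma 2(i). □

The next theorem shows that the costs of separate cones add up. Linear equations are regarded as pairs of affine constraints.

**Theorem 5.** *Suppose that $T=Q_0\times Q_1\times\dots\times Q_N$, where $Q_1,\dots,Q_N$ have uncountably many faces and $Q_0$ is arbitrary, possibly absent. Let any frames be given for the $T_k$. Then one can add linear equations to the constraints, and choose a linear objective, so that $x^*$ is optimal but $(DG_r,\theta)$ is inconsistent for every $r<N$ and all small $\theta$. This holds whatever frames are used for the added constraints.*

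**Proof.** The convex cones $K(\theta)=\bigcap_k\operatorname{cone}G_k(\theta)$ increase to $T$ as $\theta\downarrow0$. Their intersections $K_i(\theta)$ with the space of the $i$-th factor increase to $Q_i$. By Lemma 3(ii) there are $\theta_0$, subspaces $H_i$ and vectors $c_i$ such that, with $K_i=K_i(\theta_0)$,

$$c_i\in(Q_i\cap H_i)^+,\qquad c_i\notin K_i^++H_i^\perp,\qquad i=1,\dots,N.\tag{8}$$

Choose $v_i$ in the relative interior of $K_i$. For $d=(d_0,d_1,\dots,d_N)$ define linear functions recursively by

$$\sigma_0(d)=0,\qquad z_i(d)=d_i+\sigma_{i-1}(d)v_i,\qquad\sigma_i(d)=c_i^tz_i(d).$$

Let $H=\{d:z_i(d)\in H_i,\ i=1,\dots,N\}$. Add the equations $x-x^*\in H$, and take the objective $\sigma_N(x)$.

Let $d\in T\cap H$. If $\sigma_{i-1}(d)\ge0$, then $z_i(d)\in Q_i\cap H_i$, so $\sigma_i(d)\ge0$. By induction $\sigma_N(d)\ge0$, and $x^*$ is optimal.

Take $\theta\le\theta_0$ so small that, for each added constraint, $G(\theta)$ generates its half-space. Suppose that $(DG_r,\theta)$ has a solution. The lists of the added constraints then lie in $H^\perp$. Let $(s^1,\dots,s^{r+1})$ be the sum of the other lists. It is lexicographically nonnegative on $K(\theta_0)$, and

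$$d^ts^j=\sum_{i=1}^Nz_i(d)^th_i^j+\lambda_N^j\sigma_N(d),\qquad h_i^j\in H_i^\perp,$$

where $\lambda_N^j=0$ for $j\le r$ and $\lambda_N^{r+1}=1$. For $i=N,\dots,1$ put

$$a_i^j=h_i^j+\lambda_i^jc_i,\qquad\lambda_{i-1}^j=v_i^ta_i^j .$$

Then $z_i(d)^th_i^j+\lambda_i^j\sigma_i(d)=d_i^ta_i^j+\lambda_{i-1}^j\sigma_{i-1}(d)$, and so $d^ts^j=\sum_id_i^ta_i^j$. Hence $(a_i^1,\dots,a_i^{r+1})$ is lexicographically nonnegative on $K_i$.

Suppose that the sequence $(\lambda_i^j)_j$ has a first nonzero term, at $j=m_i$, and that this term is positive. This is so for $i=N$, with $m_N=r+1$. If all $a_i^j$ with $j<m_i$ vanished on $K_i$, we would have $a_i^{m_i}\in K_i^+$, contrary to (8). So the first $a_i^j$ that does not vanish on $K_i$ has $j<m_i$. It is nonnegative on $K_i$, hence positive at $v_i$, and its predecessors vanish at $v_i$. Thus $(\lambda_{i-1}^j)_j$ also has a positive first nonzero term, at a position $m_{i-1}<m_i$.

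We obtain $1\le m_0<m_1<\dots<m_N=r+1$, so $r\ge N$. □

Call an order $r$ *sufficient* for given constraints if they have frames for which the criterion of Theorem 3, with this $r$, is valid under all added linear equations and all objectives.

**Corollary 5.1.**

(i) *Suppose that the binding constraints involve disjoint groups of variables and have indices at most $1$. Then the least sufficient order is the number of cones $T_k$ with uncountably many faces.*

(ii) *For any nonnegative integers $\ell_1,\dots,\ell_p$, there are differentiable convex constraints with $\ell(T_k)=\ell_k$ whose least sufficient order is $\ell_1+\dots+\ell_p$.*

**Proof.** (i) Combine Lemma 2(i) with Theorems 3 and 5.

(ii) Let $N=\sum_k\ell_k$; the case $N=0$ is trivial. Divide the $N$ three-dimensional blocks of $\mathbb R^{3N}$ into groups of sizes $\ell_k$. Let $f^k$ be the squared distance to the set of points whose blocks in the $k$-th group lie in the second-order cone. At $x^*=0$, Lemma 2(iv) gives $\ell(T_k)\le\ell_k$. By Theorem 5 no order below $N$ is sufficient, and by Theorem 3 the order $\sum_k\ell(T_k)$ is sufficient. So equality holds throughout. □

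The bound of Theorem 3 is also attained by a single semidefinite constraint.

**Example 4.** For symmetric $m\times m$ matrices, $m\ge2$, consider $\lambda_{\max}(-X)\le0$ at $X=0$. Its cone of feasible directions is the positive semidefinite cone, whose index is at most $m-1$ by Lemma 2(ii).

Take any frame. For $u\in\mathbb R^{m-1}$ let $X(u)=\binom u1\binom u1^t$. The sets $\{u:X(u)\in\operatorname{cone}G(\theta)\}$ are $\sigma$-compact and increase to $\mathbb R^{m-1}$, so one of them, $A$, has positive measure.

Consider the points $u\in A$ such that $u+\tau e_i\notin A$ for all small $\tau>0$. They form a Borel set that meets every line parallel to $e_i$ in a countable set, so this set is null by Fubini's theorem. Hence some point of $A$ belongs to none of these $m-1$ sets. After a congruence we may assume that this point is $0$.

Add the equations $X_{11}=0$ and $X_{i+1,i+1}=X_{im}$ for $1\le i\le m-2$, and minimize $-X_{m-1,m}$. Then $X=0$ is optimal. For small $\theta$, the list of the semidefinite constraint in a solution of $(DG_r,\theta)$ takes at $X(\tau e_i)$ the values

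$$\lambda_i^j\tau^2-\lambda_{i+1}^j\tau,\qquad j=1,\dots,r+1.$$

Here $\lambda_1^j,\dots,\lambda_{m-1}^j$ are the multipliers of the added equations, $\lambda_m^j=0$ for $j\le r$, and $\lambda_m^{r+1}=1$.

These values are lexicographically nonnegative for arbitrarily small $\tau>0$. By downward induction on $i$, the first nonzero $\lambda_i^j$ is positive and comes strictly before the first nonzero $\lambda_{i+1}^j$. Therefore $r\ge m-1$, and both the index and the least sufficient order equal $m-1$.

**Remark.** The least sufficient order of a single constraint equals its index whenever the index is $0$ or $1$, and in the cases of Corollary 5.1(ii) and Example 4. We have not proved that the two agree for every convex constraint.
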